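\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{a4wide,enumitem,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rnn}{\mathbb{R}_{\ge 0}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\size}[1]{\mathsf{size}(#1)}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sparsifying the Marginal Gains of\\ Monotone $k$-Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kudla and \v{Z}ivn\'y sparsified sums of monotone $k$-submodular functions of low
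curvature. Their sparsifiers preserve values. We ask how many summands are needed
to preserve every \emph{marginal gain} up to a factor of $1\pm\eps$. For $k\ge2$,
small $\eps$, and a sum of curvature $c$ on $n$ elements, the answer is
\[
  \Theta\left(\frac{kn^2\log(k+1)}{(1-c)\,\eps\log(1+\eps/c)}\right),
\]
unless one of $c$, $1-c$, $\eps$ is exponentially small. For $k=1$ the answer is
different: it jumps from linear to quadratic in $n$ at
$c=1-\sqrt{(1-\eps)/(1+\eps)}$. Without a bound on the curvature, the gains that
make up at least an $\eta$-fraction of the value can still be preserved with
$O(nk\log(2nk)/(\eta\eps^2))$ summands. All our sparsifiers can be found in
randomised polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bencz\'ur and Karger~\cite{BK} showed that the cuts of a graph are approximately
preserved by a reweighted subgraph with a nearly linear number of edges, and
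linearly many are now known to suffice~\cite{BSS}. Rafiey and Yoshida~\cite{RY}
carried the problem over to sums of submodular functions, and Kudla and
\v{Z}ivn\'y~\cite{KZ} to sums of monotone $k$-submodular functions. We begin by
defining the latter.

Let $E$ be a set of size $n$ and let $k\ge1$. An \emph{atom} over $e\in E$ is a
pair $(e,j)$ with $j\in[k]$. We identify a tuple $(A_1,\dots,A_k)$ of disjoint
subsets of $E$ with the set of atoms $A=\{(e,j):e\in A_j\}$, and write $\cD$ for
the family of all such sets. Logarithms are natural, and throughout
\[
  L=\log|\cD|=n\log(k+1).
\]
If $a\notin A$ and $A\cup\{a\}\in\cD$, the \emph{marginal gain} of $a$ at $A$ is
$\Delta_af(A)=f(A\cup\{a\})-f(A)$. By~\cite{WZ}, a function $f:\cD\to\RR$ is
\emph{monotone $k$-submodular} if and only if
\begin{equation}\label{eq:dr}
  0\ \le\ \Delta_af(B)\ \le\ \Delta_af(A)\qquad\text{whenever }A\subseteq B
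\end{equation}
and the gains are defined. For $k=1$ these are the monotone submodular functions.
Constants do not affect gains, so we always assume $f(\emptyset)=0$, and we write
$f(a)$ for $f(\{a\})$. The \emph{curvature}~\cite{CC,KZ} $c_f$ is the least $c\ge0$
such that $\Delta_af(A)\ge(1-c)f(a)$ for all $a$ and $A$.

A \emph{decomposition} is a sum $F=\sum_{i=1}^Nf_i$ of monotone $k$-submodular
functions, each given by an evaluation oracle. For $w\in\Rnn^N$ we put
$F'=\sum_iw_if_i$, and $\size{w}$ is the number of nonzero entries of $w$. The
vector $w$ is an \emph{$\eps$-sparsifier} if $|F'(A)-F(A)|\le\eps F(A)$ for all
$A\in\cD$. The construction in~\cite{KZ} rests on the following sampling theorem.

\begin{theorem}[\cite{RY,KZ}]\label{thm:old}
A sum $F=\sum_if_i$ of non-negative functions on a finite domain $X$ has an
$\eps$-sparsifier of size $O(\eps^{-2}\log(2|X|)\sum_ip_i)$, where
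$p_i=\max_{x:F(x)\ne0}f_i(x)/F(x)$ is the \emph{peak contribution} of $f_i$.
\end{theorem}

Low curvature is used in~\cite{KZ} to approximate the peak contributions. For
$k=1$, later work obtained smaller sparsifiers without it. Kenneth and
Krauthgamer~\cite{KK} achieved size $O(n^2/\eps^2)$, and Khanna, Putterman and
Sudan~\cite{KPS}, building on~\cite{JLLS}, achieved $\widetilde O(n/\eps^2)$. Bao,
Cai, Chen, He and Zhang~\cite{BCCHZ} recently obtained $O(n^2\log n/\eps^2)$
without monotonicity.

All these results concern values. Curvature, however, is a statement about
marginal gains, and gains are what greedy and local search algorithms inspect.
Call $w$ an \emph{$\eps$-gain sparsifier} if
\begin{equation}\label{eq:gain}
  |\Delta_aF'(A)-\Delta_aF(A)|\ \le\ \eps\,\Delta_aF(A)\qquad\text{for all $a$ and $A$.}
\end{equation}
By summing along a chain, this is the same as asking that $w$ sparsify every
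contraction $B\mapsto F(B)-F(A)$, $B\supseteq A$, at once. So a gain sparsifier
remains valid after any partial solution has been fixed. An ordinary sparsifier
need not. For instance, if $F(S)$ counts the edges of a complete graph that meet
$S$, then $\Delta_uF'(E\setminus\{u,v\})=w_{uv}$, and a gain sparsifier must keep
every edge. How small can a gain sparsifier be?

\paragraph{Contributions}
Our main result is that the answer is governed by the curvature. For $c_F=1$ it
is exponential in $n$ (Remark~\ref{rem:extremes}). For $c_F<1$ we find its order of
magnitude in all four parameters. Fix a sufficiently small absolute constant
$\beta>0$, and call $(n,k,c,\eps)$ \emph{admissible} if
\[
  n\ge4,\qquad \eps\le\beta,\qquad \min\{c,\,1-c,\,\eps\}\ge(k+1)^{-\beta n}.
\]

\begin{theorem}\label{thm:main}
Let $c,\eps\in(0,1)$ and $\psi=(1-c)\,\eps\log(1+\eps/c)$.
\begin{enumerate}[label=(\roman*)]
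\item Every decomposition with $c_F\le c$ has an $\eps$-gain sparsifier of size
$O(nk+nkL/\psi)$. Given $c$, one can be found with probability at least $3/4$ in
polynomial time, querying only the values $f_i(a)$.
\item For admissible parameters with $k\ge2$, there is a decomposition with
$c_F\le c$ all of whose $\eps$-gain sparsifiers have size $\Omega(nkL/\psi)$.
\end{enumerate}
\end{theorem}

Admissibility gives $\psi=O(L)$, so the bounds match. For $c\ge1/2$, part~(i)
already follows by applying the sampling behind Theorem~\ref{thm:old} to the pairs
$(a,A)$, since
$\Delta_af_i(A)/\Delta_aF(A)\le f_i(a)/((1-c)F(a))$. Part~(ii) then says that the
factor $\log|\cD|$, which is wasteful for values, is necessary for gains. For
small $c$ we replace independent sampling by a correlated rounding.

By Theorem~\ref{thm:main}, for $k\ge2$ and fixed $\eps$ the size stays quadratic in
$n$ however small the constant $c>0$ is. This changes if $k=1$, or if the bound on
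the curvature holds for each summand.

\begin{theorem}\label{thm:threshold}
Let $c,\eps\in(0,1)$ and $c^*=1-\sqrt{(1-\eps)/(1+\eps)}$. Consider either the
decompositions with $c_{f_i}\le c$ for all $i$, or those with $k=1$ and $c_F\le c$.
In the worst case, the smallest $\eps$-gain sparsifier has size
\begin{enumerate}[label=(\roman*)]
\item at most $2nk$, if $c\le c^*$;
\item $\Theta(nkL)$ as $n\to\infty$, if $\eps$ and $c>c^*$ are fixed;
\item $\Theta\big(\frac{c^2}{(1-c)\eps^2}\,nkL\big)$, if the parameters are admissible
and $c\ge2\eps$.
\end{enumerate}
The upper bounds are attained in randomised polynomial time.
\end{theorem}

Our last result shows that, at curvature $1$, only gains that are tiny compared
with the value are expensive to preserve. For $\eta\in(0,1]$, consider the
requirement
\begin{equation}\label{eq:floor}
  \big|(F'(B)-F'(A))-(F(B)-F(A))\big|\ \le\ \eps\big(F(B)-F(A)+\eta F(B)\big)
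  \qquad\forall A\subseteq B\in\cD.
\end{equation}
An $(\eps\eta/2)$-sparsifier satisfies~\eqref{eq:floor}, so for $k=1$ the results
above give size $\widetilde O(n/(\eta^2\eps^2))$. The right dependence on $1/\eta$
is linear.

\begin{theorem}\label{thm:floor}
Let $\eps,\eta\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item For every decomposition, a vector of size $O(nk\log(2nk)/(\eta\eps^2))$
satisfying~\eqref{eq:floor} can be found with probability at least $3/4$ in
polynomial time.
\item If $n^{-1/2}\le\eps\le1/24$ and $\eta\ge2^{-n/8}$, then some decomposition
requires size $\Omega(nk/(\eta\eps^2))$.
\end{enumerate}
\end{theorem}

The case $\eta=1$, $A=\emptyset$ gives ordinary sparsifiers of nearly linear size
for every $k$, with no assumption on the curvature. We do not close the
logarithmic gap in Theorem~\ref{thm:floor}, and in the window $c^*<c<2\eps$ of
Theorem~\ref{thm:threshold} we determine only the dependence on $n$ and $k$.

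We are not aware of earlier work on gain sparsifiers. The closest is by
Schwartzman~\cite{Sch}, who draws a fresh sample of summands in each greedy step
and uses singleton values and curvature to estimate the gains at the current set.
For one fixed atom, \eqref{eq:gain} is akin to a relative approximation of a set
system~\cite{LLS}, and Lemma~\ref{lem:system} is a relative of the bound of Klein
and Young~\cite{KY} on the support of approximate solutions to packing problems.
Our rounding is the sub-isotropic walk of~\cite{BG,Ban}. The proof of
Theorem~\ref{thm:floor}(i) adapts the ground-state weights and the positive
chaining of~\cite{BCCHZ}, whose authors ask whether these tools apply to
$k$-submodular functions. We add a way to compute the weights without submodular
minimisation, and a chain that follows a difference of two values.

\section{The Rounding Algorithm}\label{sec:round}

Independent sampling perturbs the values $F(a)$ by an amount that does not
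decrease with the curvature. Algorithm~\ref{alg:round} keeps them fixed while
retaining a Chernoff-type tail. Bansal~\cite{Ban} proves a Bernstein-type tail for
walks of this kind. We also need the logarithmic factor in~(iii) below, so we give
a proof in Appendix~\ref{app:round}. Running times count oracle calls and
operations on real numbers.

\begin{algorithm}[htbp]
\begin{algorithmic}[1]
\Require $Q\in\RR^{d\times N}$, $p\in(0,1]^N$, $\tau\in(0,1)$
\State append an all-ones row to $Q$;\quad $x\gets p$;\quad
       $T\gets\lceil120N^2\log(2/\tau)\rceil$
\For{$T$ rounds}
  \State $I\gets\{i:\tau p_i<x_i<1/2\}$;\quad $m\gets|I|$
  \State \textbf{if} $m\le2(d+1)$ \textbf{then return} $x$
  \State $K\gets\{y\in\RR^I:\sum_{i\in I}Q_{ai}x_iy_i=0\text{ for every row }a\}$
  \State\label{line:sdp} find $U\succeq0$ of trace $1$, with range in $K$, such that
         $U\preceq2\diag(U)+\mathrm{Id}/T$
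  \State draw a unit vector $y\in K$ with $\EE[y]=0$ and $\EE[yy^\top]=U$
  \State $x_i\gets x_i\,(1+y_i/(2\sqrt m))$ for all $i\in I$
\EndFor
\State \Return $x$
\end{algorithmic}
\caption{Rounding under linear constraints}\label{alg:round}
\end{algorithm}

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} runs in time polynomial in $N$, $d$ and $\log(1/\tau)$,
and returns $x\in(0,1]^N$ such that
\begin{enumerate}[label=(\roman*)]
\item $Qx=Qp$, and $x_i=1$ whenever $p_i=1$;
\item with probability at least $9/10$, at most $2\sum_ip_i+2(d+1)$ indices have
$x_i>\tau p_i$;
\item for every $u\in[0,1]^N$ and all $t,\nu>0$ with $\langle u,p\rangle\le\nu$,
\[
  \PP\big[\,|\langle u,x-p\rangle|\ge t\,\big]\ \le\
  6\exp\Big(-\frac t{30}\log\Big(1+\frac t\nu\Big)\Big).
\]
\end{enumerate}
\end{lemma}

\section{Gains of Functions of Low Curvature}\label{sec:low}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:threshold}. An atom
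with $F(a)=0$ has gain zero in every summand. We discard such atoms in all our
upper bounds.

\subsection{Upper Bounds}

Suppose that $c_F\le c$ and that we know numbers $r_{ia}\ge0$ and $\rho\in(0,1]$
with
\begin{equation}\label{eq:range}
  f_i(a)-\Delta_af_i(A)\le r_{ia}\quad\text{and}\quad\sum_ir_{ia}\le\rho F(a)
  \qquad\text{for all }i,a,A.
\end{equation}
The default choice $r_{ia}=f_i(a)$, $\rho=1$ always works, and it is the only one
we use when $c>1/2$. In the setting of Theorem~\ref{thm:threshold} we can also
have $\rho=c$. If all $c_{f_i}\le c$, take $r_{ia}=cf_i(a)$. If $k=1$, take
$r_{ia}=f_i(a)-\Delta_af_i(E\setminus\{a\})$.

\begin{lemma}\label{lem:upper}
An $\eps$-gain sparsifier of size $O(nk+\rho\,nkL/\psi)$ can be found with
probability at least $3/4$ in polynomial time.
\end{lemma}

\begin{proof}
Put
\[
  \tau=\frac{\eps(1-c)}2,\qquad
  \kappa=\frac{30\rho\,(2L+5)}{\tau\log(1+\eps/(4c))},\qquad
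  p_i=\min\Big\{1,\ \frac1N+\kappa\sum_a\frac{r_{ia}}{\rho F(a)}\Big\}.
\]
Then $\kappa=O(\rho L/\psi)$ and $\sum_ip_i\le1+\kappa nk$. Run
Algorithm~\ref{alg:round} with $Q_{ai}=f_i(a)/p_i$ and let $\bar w_i=x_i/p_i$.
Output $w_i=\bar w_i$ if $\bar w_i>\tau$, and $w_i=0$ otherwise. The size bound is
Lemma~\ref{lem:round}(ii). Passing from $\bar w$ to $w$ changes the gain of $a$ at
$A$ by at most $\tau\Delta_aF(A)\le\frac\eps2\Delta_aF(A)$. It remains to show that
\begin{equation}\label{eq:half}
  \Big|\sum_i(\bar w_i-1)\Delta_af_i(A)\Big|\ \le\ \frac\eps2\,\Delta_aF(A).
\end{equation}

Fix $a$ and $A$, and define
\begin{align*}
  \ell_i&=f_i(a)-\Delta_af_i(A), & \nu&=\kappa c/\rho, & t&=\kappa\tau/\rho
    &&\text{if }c\le1/2,\\
  \ell_i&=\Delta_af_i(A), & \nu&=\kappa\,\Delta_aF(A)/F(a), & t&=\eps\nu/2
    &&\text{if }c>1/2.
\end{align*}
Lemma~\ref{lem:round}(i) gives $\sum_i(\bar w_i-1)f_i(a)=0$. So in both cases the
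left-hand side of~\eqref{eq:half} equals $|\sum_i(\bar w_i-1)\ell_i|$. Let
$u_i=\kappa\ell_i/(\rho F(a)p_i)$ if $p_i<1$, and $u_i=0$ otherwise. Since
$0\le\ell_i\le r_{ia}$, we have $u\in[0,1]^N$. Moreover,
\[
  \sum_i(\bar w_i-1)\ell_i=\frac{\rho F(a)}\kappa\,\langle u,x-p\rangle .
\]
Using $\Delta_aF(A)\ge(1-c)F(a)$, we find in both cases that
\[
  \langle u,p\rangle\le\nu,\qquad
  t\ge\frac{\kappa\tau}\rho,\qquad
  \frac t\nu\ge\frac\eps{4c},\qquad
  \frac{\rho F(a)}\kappa\,t\le\frac\eps2\,\Delta_aF(A).
\]
By Lemma~\ref{lem:round}(iii), Inequality~\eqref{eq:half} fails with probability at
most $6\ee^{-2L-5}$. There are at most $n|\cD|\le\ee^{2L}$ pairs $(a,A)$, so the
total probability of failure is at most $1/10+6\ee^{-5}<1/4$.
\end{proof}

With $\rho=1$ we obtain Theorem~\ref{thm:main}(i) and the upper bound in
Theorem~\ref{thm:threshold}(ii). For Theorem~\ref{thm:threshold}(iii), we can take
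$\rho\le2c$, and $\psi=\Theta((1-c)\eps^2/c)$ because $c\ge2\eps$.

For Theorem~\ref{thm:threshold}(i), take a basic non-negative solution $w$ of the
equations $F'(a)=F(a)$, together with the equations
$\Delta_aF'(E\setminus\{a\})=\Delta_aF(E\setminus\{a\})$ if $k=1$. Its size is at
most $2nk$. Both $\Delta_aF'(A)$ and $\Delta_aF(A)$ lie in $[(1-c)F(a),F(a)]$.
After multiplying $w$ by $(1-\eps)/(1-c)$, their ratio lies between $1-\eps$ and
$(1-\eps)/(1-c)^2$. The latter is at most $1+\eps$ precisely when $c\le c^*$.

\subsection{Lower Bounds}

We first show that an arbitrary set system of exponential size can be written into
the gains of half of the atoms, with separate summands for each atom. Let $\cH$ be
a family of subsets of $[M]$ and let $\rho\in(0,1]$. Write $v(H)=\sum_{j\in H}v_j$.
We say that $v\in\Rnn^M$ \emph{fits} $(\cH,\rho)$ if
\begin{equation}\label{eq:fit}
  \big|\big(v([M])-\rho\,v(H)\big)-(M-\rho|H|)\big|\ \le\ \eps\,(M-\rho|H|)
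  \qquad\forall H\in\cH\cup\{\emptyset\}.
\end{equation}

\begin{lemma}\label{lem:embed}
Let $n\ge4$, $c\in(0,1]$ and $|\cH|\le\ee^{L/8}$. There is a decomposition,
consisting of at least $nk/2$ groups of $M$ summands, such that
\begin{enumerate}[label=(\roman*)]
\item the restriction of any $\eps$-gain sparsifier to any group fits $(\cH,\rho)$;
\item if $\rho\le c$, then every summand has curvature at most $c$;
\item if $k\ge2$ and $\rho|H|\le cM$ for all $H\in\cH$, then $c_F\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $E$ into $E_1$ and $E_2$ with $|E_2|=\lfloor n/2\rfloor$. Assign to the sets
$H\in\cH$ pairwise incomparable nonempty codewords $C_H\in\cD$ made of atoms over
$E_2$. For $k\ge2$ we use sets that have an atom over \emph{every} element of
$E_2$, of which there are $k^{\lfloor n/2\rfloor}\ge\ee^{L/8}$. For $k=1$ we use
the transversals of $\lfloor n/4\rfloor$ disjoint pairs, of which there are
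$2^{\lfloor n/4\rfloor}\ge\ee^{L/8}$.

Let $\chi_j(A)=1$ if $A\supseteq C_H$ for some $H\ni j$, and $\chi_j(A)=0$
otherwise. Let $m(A)$ be the number of atoms of $A$ over $E_2$, and let $R=n/c$.
The group of an atom $a$ over $E_1$ consists of the functions
\[
  f_{a,j}(A)=[a\in A]\big(1-\rho\chi_j(A)\big)+R\,m(A)-m(A)^2,\qquad j\in[M],
\]
where $[\cdot]$ denotes an indicator. In $f_{a,j}$, the gain of $a$ is
$1-\rho\chi_j(A)$. The gain of any other atom over $E_1$ is zero. The gain of an
atom over $E_2$ lies in $[R-n,R]=[(1-c)R,R]$.

To verify~\eqref{eq:dr}, it remains to see that all second differences are
non-positive. For $a$ and an atom over $E_2$, this holds because $\chi_j$ is
monotone. For two atoms over $E_2$, the first term of $f_{a,j}$ contributes at
most $1$ and the last term contributes $-2$. All other second differences vanish.

Only the group of $a$ contributes to the gain of $a$. Since $\chi_j(\emptyset)=0$
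and $\chi_j(C_H)=[j\in H]$, Condition~\eqref{eq:gain} at $A=\emptyset$ and
$A=C_H$ is exactly~\eqref{eq:fit}. This proves~(i), and~(ii) follows from the gains
listed above. If $k\ge2$, then any $A\in\cD$ contains at most one codeword. Hence
$\Delta_aF(A)\ge M-\rho\max_H|H|$, while $F(a)=M$. This proves~(iii).
\end{proof}

The last step is where $k=1$ differs, as the set $E_2$ then contains all codewords
at once. The next lemma, proved in Section~\ref{sec:system}, provides the set
system.

\begin{lemma}\label{lem:system}
The following holds for every sufficiently small absolute constant $\beta>0$. Let
$\gamma\le1/2$, $\sigma\le1/240$ and $\min\{\gamma,\sigma\}\ge\ee^{-\beta L}$. There
are $M$ and a family $\cH$ of at most $\ee^{L/16}$ subsets of $[M]$, each of size at
most $\gamma M$, such that every probability vector $v$ on $[M]$ with
$v(H)\le\gamma+2\sigma$ for all $H\in\cH$ satisfies
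\[
  \size{v}=\Omega\left(\frac L{\sigma\log(1+\sigma/\gamma)}\right).
\]
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:threshold}]
We apply Lemma~\ref{lem:embed} with $\rho=c$, so that all summands, and hence $F$,
have curvature at most $c$.

First let $M=\lfloor L/8\rfloor$ and let $\cH$ consist of all subsets of $[M]$.
Suppose that $v$ fits and has size $yM$. Applying~\eqref{eq:fit} to the support of
$v$ and to its complement gives
\[
  (1-c)\,v([M])\ge(1-\eps)(1-cy)M,\qquad v([M])\le(1+\eps)(1-c+cy)M.
\]
Therefore
\begin{equation}\label{eq:shatter}
  (1-\eps)(1-cy)\ \le\ (1+\eps)(1-c)(1-c+cy).
\end{equation}
If $c>c^*$, then~\eqref{eq:shatter} fails at $y=0$. By continuity, $y$ is bounded
below by a positive number depending only on $c$ and $\eps$, which proves~(ii).

If $c\ge2\eps$, then $(1+\eps)(1-c)\le1-\eps$, and~\eqref{eq:shatter} forces
$y\ge1/2$. This proves~(iii) when $c<1200\eps$, since then $c\le1/2$ and the
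claimed bound is $\Omega(nkL)$.

Now let $c\ge1200\eps$. Take $M$ and $\cH$ from Lemma~\ref{lem:system} with
$\gamma=1/2$ and $\sigma=5\eps/c$. Form a ground set $X$ from
$q=\lceil1/(1-c)\rceil$ disjoint copies of $[M]$. Let $\cH'$ consist of the sets
$X\setminus Z$, where $Z$ is empty, a whole copy, or one copy with a member of
$\cH$ removed. Then $|\cH'|\le1+q(|\cH|+1)\le\ee^{L/8}$. If $v$ fits $(\cH',c)$,
then for each such $Z$,
\[
  \big|(1-c)(v(X)-qM)+c\,(v(Z)-|Z|)\big|\ \le\ \eps\big((1-c)qM+c|Z|\big).
\]
Comparing with $Z=\emptyset$ and using $(1-c)q\le2$, we get
$|v(Z)-|Z||\le5\eps M/c=\sigma M$. So each copy has weight at most $(1+\sigma)M$,
of which at least $(1/2-\sigma)M$ lies outside any given $H\in\cH$. Hence $H$
carries at most a $(1/2+2\sigma)$-fraction of the weight of the copy. By
Lemma~\ref{lem:system}, $v$ has $\Omega(L/\sigma^2)$ nonzero entries in each copy.
Summing over the copies and the groups gives $\Omega(nkqL/\sigma^2)$, as required.
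\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $c>1/2$ this follows from Theorem~\ref{thm:threshold}(iii). For $c\le1/2$, take
$\cH$ from Lemma~\ref{lem:system} with $\gamma=c$ and $\sigma=\eps$, and apply
Lemma~\ref{lem:embed} with $\rho=1$. Then $c_F\le c$. If $v$ fits $(\cH,1)$, then
for all $H\in\cH$,
\[
  1-\frac{v(H)}{v([M])}\ \ge\ \frac{(1-\eps)(1-c)}{1+\eps}\ \ge\ 1-c-2\eps.
\]
By Lemma~\ref{lem:system}, each of the at least $nk/2$ groups retains
$\Omega(L/\psi)$ summands.
\end{proof}

\begin{remark}\label{rem:extremes}
Take $\rho=c=1$, $M=\lfloor\ee^{L/8}\rfloor$, and let $\cH$ consist of the
complements of singletons. A vector that fits has no zero entry. So without a
bound on the curvature, gain sparsifiers can require size $(k+1)^{\Omega(n)}$, for
any $\eps<1$.
\end{remark}

\begin{remark}
For $k\ge2$, even low curvature itself may be lost in every small sparsifier. Fix
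$c\in(0,1)$, let $m=\lfloor L/(8\log(2\ee/c))\rfloor$ and $M=\lceil m/c\rceil$, and
let $\cH$ consist of all $m$-subsets of $[M]$. Then
$|\cH|\le(2\ee/c)^m\le\ee^{L/8}$, and Lemma~\ref{lem:embed} with $\rho=1$ gives
$c_F\le c$. If $\size{w}\le nkm/2$, then in the group of some atom $a$ the support
of $w$ lies in some $H\in\cH$, and so $\Delta_aF'(C_H)=0$. Thus every ordinary
$\eps$-sparsifier of size $o(nkL)$, with $\eps<1$, has curvature $1$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:system}}\label{sec:system}

The idea is to scatter $[M]$ at random over the cells of a table and to take the
heaviest cell from each row. Convexity reduces the analysis to uniform weights.

Let $p=(1-\sigma)\gamma$, and choose integers $m$ and $r$ as follows:
\begin{align*}
  \text{Case 1 }(p\le40\sigma):&\qquad m=\lfloor1/(100\sigma)\rfloor,\qquad r=\lceil1/(pm)\rceil;\\
  \text{Case 2 }(p>40\sigma):&\qquad m=\lfloor p/(800\sigma^2)\rfloor,\qquad r=2.
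\end{align*}
In Case~1 we have $m\ge1/(200\sigma)$ and $r\le1+400\sigma/\gamma$. In Case~2 we have
$m\ge p/(1600\sigma^2)$. It follows that in both cases
\[
  2\le r\le3/\gamma,\qquad rp\le1,\qquad
  \frac m{\log r}=\Omega\left(\frac1{\sigma\log(1+\sigma/\gamma)}\right).
\]
The hypotheses give $\beta L\ge\log240$, so $\log r\le2\beta L$. Put
\[
  b=\lfloor L/(32\log r)\rfloor\ge1,\qquad M=\lceil b^2r/(\gamma\sigma^3)\rceil\ge bm.
\]
Call a probability vector on $[M]$ \emph{sparse} if its size is at most $bm$. It
suffices to find $\cH$ such that every sparse $v$ has $v(H)>\gamma+2\sigma$ for some
$H\in\cH$.

A \emph{random table} has $b$ rows of $r$ cells. Independently, each $j\in[M]$ is
placed in at most one cell, every cell having probability $p/b$. The table
\emph{offers} the $r^b$ unions of one cell from each row. Let $\phi(v)\in[0,1]$ be
the largest weight $v(H)$ of an offered set.

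\medskip\noindent\textbf{Claim:} Every sparse $v$ satisfies
$\EE[\phi(v)]\ge p+10\sigma$.

The function $v\mapsto\EE[\phi(v)]$ is convex and invariant under permuting
coordinates. By averaging over the permutations of a $bm$-set containing the
support, we may assume that $v$ is uniform on $bm$ points.

In Case~1, each row receives at least one of these points with probability at
least $1-\ee^{-rpm}\ge1/2$. So $\EE[\phi(v)]\ge1/(2m)\ge50\sigma\ge p+10\sigma$.

In Case~2, let $Y$ be the difference between the numbers of these points in the two
cells of a row. It is a sum of independent symmetric variables with values in
$\{-1,0,1\}$, and $s^2:=\EE[Y^2]=2pm\ge1$. Hence $\EE[Y^4]\le s^2+3s^4\le4s^4$, and
H\"older's inequality gives $\EE|Y|\ge s^3/\EE[Y^4]^{1/2}\ge s/2$. The larger of two
numbers is their mean plus half their distance, so
\[
  \EE[\phi(v)]=p+\frac{\EE|Y|}{2m}\ \ge\ p+\sqrt{\frac p{8m}}\ \ge\ p+10\sigma.
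\]
This proves the claim.

\medskip
Call a table \emph{balanced} if every cell has at most $\gamma M/b$ members. By
Chebyshev's inequality and a union bound over the cells, a random table is
unbalanced with probability at most $b^2r/(\sigma^2\gamma M)\le\sigma$. For a fixed
sparse $v$, we have $\phi(v)\le1$ and $\EE[\phi(v)]\ge\gamma+9\sigma$, so
$\phi(v)>\gamma+4\sigma$ with probability at least $5\sigma$. Hence, with probability
at least $\sigma$, the table is balanced and $\phi(v)>\gamma+4\sigma$.

The set of sparse vectors contains a $\sigma$-net, in the $\ell_1$-norm, of at most
$(3/\sigma)^M$ points. Draw $T=\lceil3M/\sigma^2\rceil$ independent tables. Since
$(3/\sigma)^M\ee^{-\sigma T}<1$, there is an outcome in which every net point gives
weight more than $\gamma+4\sigma$ to a set offered by a balanced table. Let $\cH$
consist of all sets offered by the balanced tables of this outcome. They have size
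at most $\gamma M$, and every sparse vector gives weight more than $\gamma+3\sigma$ to
one of them. Finally, $\log T=O(\log L+\beta L)$ and $L\ge1/\beta$, so
$\log T\le L/32$ for small $\beta$. Thus $|\cH|\le Tr^b\le\ee^{L/16}$. \qed

\section{Gains of Functions of Arbitrary Curvature}\label{sec:floor}

We now prove Theorem~\ref{thm:floor}. Here independent sampling suffices, provided
that the peak contributions are replaced by the following scores $s_i$.

\begin{lemma}\label{lem:scores}
Let $d\le nk$ be the number of atoms with $F(a)>0$. In polynomial time one can
compute numbers $b_a>0$ and $s_i\ge0$ with $\sum_is_i\le4d$ such that, for all
nonempty $A\in\cD$ and all $i$,
\begin{equation}\label{eq:scores}
  b(A)\le F(A)\qquad\text{and}\qquad f_i(A)\le s_i\max_{a\in A}b_a.
\end{equation}
\end{lemma}

\begin{proof}
We first recall the greedy algorithm of~\cite{WZ}, restricted to a set of allowed
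atoms. It scans $E$ and adds an allowed atom of largest gain over each element that
has one. Its output $G$ satisfies $f(A)\le2f(G)$ for every $A\in\cD$ made of allowed
atoms. Indeed, turn $A$ into $G$ one element at a time, in the order of the scan.
By~\eqref{eq:dr}, removing the atom of $A$ loses at most the gain of the greedy
algorithm at that element, and adding the atom of $G$ loses nothing. Thus
$f(A)-f(G)\le f(G)$.

Start with $b_a=F(a)/d$, which satisfies the first inequality
in~\eqref{eq:scores}. Given $b$, do the following for each $i$. For each value
$\theta$ taken by $b$, run the greedy algorithm on $f_i$, allowing the atoms with
$b_a\le\theta$. Keep the output $G$ for which $f_i(G)/\theta$ is largest. Let
$y_{ia}$ be the gain with which $a$ was added to $G$, and $y_{ia}=0$ for
$a\notin G$. Put $s_i=2\sum_ay_{ia}/b_a$. Then $s_i\ge2f_i(G)/\theta$ for the chosen
pair $(G,\theta)$, which gives the second inequality in~\eqref{eq:scores}. If
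$\sum_is_i\le4d$, we stop.

Otherwise $y=\sum_iy_i$ satisfies $\sum_ay_a/b_a>2d$. By~\eqref{eq:dr} we have
$y_i(A)\le f_i(A\cap G)\le f_i(A)$, and so $y(A)\le F(A)$ for all $A$. Replace $b$ by
$(1-\lambda)b+\lambda y$ with $\lambda=1/(4d)$, and repeat. This preserves
$b(A)\le F(A)$ and multiplies $\prod_ab_a$ by at least
\[
  (1-\lambda)^d\Big(1+\lambda\sum_a\frac{y_a}{b_a}\Big)\ \ge\ \frac34\cdot\frac32=\frac98.
\]
Since $b_a\le F(a)$ throughout, the product grows by a factor of at most $d^d$.
Hence there are $O(d\log d)$ updates.
\end{proof}

\subsection{Upper Bound}

Let $t=\log(30nk)$ and $\Lambda=16t/(\eta\eps^2)$. Independently for each $i$, set
$w_i=1/\pi_i$ with probability $\pi_i=\min\{1,\Lambda s_i\}$, and $w_i=0$ otherwise.
By Markov's inequality, $\size{w}\le20nk\Lambda$ with probability at least $4/5$.
For a fixed vector $z$ with $0\le z_i\le\theta s_i$ and any $h>0$, Bernstein's
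inequality shows that
\begin{equation}\label{eq:bernstein}
  \Big|\sum_i(w_i-1)z_i\Big|\ \le\ \sqrt{\frac{2h\theta\|z\|_1}\Lambda}+\frac{h\theta}\Lambda
\end{equation}
with probability at least $1-2\ee^{-h}$.

Fix an order of the atoms by non-increasing $b_a$. Consider $A\subseteq B\ne\emptyset$,
and write $g_i=f_i(B)-f_i(A)$ and $\Gamma=\sum_ig_i$. Let $J$ be least with
$2^J>|B|$. For $0\le j<J$, let $B_j$ consist of the first $2^j-1$ atoms of $B$, and
let $\theta_j$ be the $b$-value of the next atom of $B$. Let $B_J=B$ and
$\theta_J=0$. Put $A_j=A\cap B_j$. As the $b$-values are non-increasing,
\begin{equation}\label{eq:condense}
  \sum_{j=1}^J2^j\theta_{j-1}\ \le\ 4\,b(B)\ \le\ 4F(B).
\end{equation}

By~\eqref{eq:dr} and~\eqref{eq:scores}, we have
$0\le f_i(B)-f_i(B_j)\le f_i(B\setminus B_j)\le s_i\theta_j$, and likewise for $A$.
So $f_i(B_j)-f_i(A_j)-s_i\theta_j$ lies in $[g_i-2s_i\theta_j,\ g_i]$. These lower
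estimates of $g_i$ need not increase with $j$, so we take their running maximum,
\[
  g_i^j=\max\Big\{0,\ \max_{l\le j}\big(f_i(B_l)-f_i(A_l)-s_i\theta_l\big)\Big\},
  \qquad z^j=g^j-g^{j-1}.
\]
Then $g^0=0$ and $g^J=g$. Consequently,
\[
  0\le z_i^j\le2\theta_{j-1}s_i,\qquad \sum_{j=1}^Jz^j=g,\qquad\sum_{j=1}^J\|z^j\|_1=\Gamma.
\]

For a given $j$, the pair $(z^j,\theta_{j-1})$ is determined by the first
$\min\{2^j,|B|\}$ atoms of $B$ and by which of them lie in $A$. It therefore takes at
most $(2nk+1)^{2^j}$ values as $A$ and $B$ vary. Apply~\eqref{eq:bernstein} to each
of them, with $\theta=2\theta_{j-1}$ and $h=2^jt$. The probability that any of these
inequalities fails is at most $\sum_{j\ge1}2\cdot10^{-2^j}<1/20$. If none fails, then
the Cauchy--Schwarz inequality and~\eqref{eq:condense} give, for all $A\subseteq B$,
\begin{align*}
  \Big|\sum_i(w_i-1)g_i\Big|
  &\le\sum_{j=1}^J\left(\sqrt{\frac{4t\,2^j\theta_{j-1}\|z^j\|_1}\Lambda}
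       +\frac{2t\,2^j\theta_{j-1}}\Lambda\right)
   \le4\sqrt{\frac{tF(B)\Gamma}\Lambda}+\frac{8tF(B)}\Lambda\\
  &=\eps\sqrt{\eta F(B)\,\Gamma}+\tfrac12\eps^2\eta F(B)
   \ \le\ \eps\big(\Gamma+\eta F(B)\big).
\end{align*}
This is~\eqref{eq:floor}, and Theorem~\ref{thm:floor}(i) follows. \qed

\subsection{Lower Bound}

We use a standard fact about complete bipartite graphs. Lower bounds for cut
sparsifiers~\cite{ACKQWZ} exploit the same phenomenon.

\begin{lemma}\label{lem:rectangle}
Let $|U|=h$ and $w\in\RR^{U\times V}$. If
$\big|w(X\times Y)-|X||Y|\big|\le\sqrt h\,|V|/12$ for all $X\subseteq U$ and
$Y\subseteq V$, then at least half of the entries of $w$ are nonzero.
\end{lemma}

\begin{proof}
For any signs $\xi\in\{-1,1\}^U$, splitting $U\times V$ into four rectangles gives
\[
  \sum_{v\in V}\Big|\sum_{u\in U}\xi_u(w_{uv}-1)\Big|\le\sqrt h\,|V|/3.
\]
Let $d_v\le h$ be the number of zeros in column $v$. For uniformly random signs,
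Khintchine's inequality shows that the term of $v$ has expectation at least
$\sqrt{d_v/2}\ge d_v/\sqrt{2h}$. Hence $\sum_vd_v\le\sqrt2\,h|V|/3\le h|V|/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}(ii)]
First let $k=1$. Put $h=\lfloor(24\eps)^{-2}\rfloor$ and $q=\lfloor1/\eta\rfloor$.
Choose disjoint sets $U,V,Z\subseteq E$ of sizes $h$, $\lfloor n/3\rfloor$ and
$\lfloor n/2\rfloor$. As $q\le2^{n/8}$, there are pairwise incomparable sets
$Z_1,\dots,Z_q\subseteq Z$. For each $(j,u,v)\in[q]\times U\times V$, include the
summand that equals $1$ on the sets meeting $Z_j\cup\{u,v\}$ and $0$ elsewhere.

Given $j$, $X\subseteq U$ and $Y\subseteq V$, let
$A=(Z\setminus Z_j)\cup(V\setminus Y)$ and $B=A\cup X$. The summands that increase
from $A$ to $B$ are exactly those indexed by $\{j\}\times X\times Y$. Also
$\eta F(B)\le\eta qh|V|\le h|V|$. So~\eqref{eq:floor} implies
\[
  \big|w(\{j\}\times X\times Y)-|X||Y|\big|\ \le\ 2\eps h|V|\ \le\ \sqrt h\,|V|/12.
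\]
By Lemma~\ref{lem:rectangle}, $\size{w}\ge qh|V|/2=\Omega(n/(\eta\eps^2))$.

For general $k$, take one copy of this decomposition for each label, evaluated on
the elements carrying that label. On sets that use a single label, all other copies
vanish. Hence the bound applies to each copy separately.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{ACKQWZ} A.~Andoni, J.~Chen, R.~Krauthgamer, B.~Qin, D.~P. Woodruff, and
Q.~Zhang. On sketching quadratic forms. In \emph{Proc. ITCS}, 2016.
\bibitem{Ban} N.~Bansal. On a generalization of iterated and randomized rounding.
\emph{Theory of Computing}, 20, 2024.
\bibitem{BG} N.~Bansal and S.~Garg. Algorithmic discrepancy beyond partial coloring.
In \emph{Proc. STOC}, 2017.
\bibitem{BCCHZ} Z.~Bao, D.~Cai, X.~Chen, Y.~He, and C.~Zhang. Nearly optimal
submodular sparsification, with and without cardinality constraints.
arXiv:2606.20777, 2026.
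\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan
sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.
\bibitem{BK} A.~A. Bencz\'ur and D.~R. Karger. Approximating $s$-$t$ minimum cuts in
$\tilde O(n^2)$ time. In \emph{Proc. STOC}, 1996.
\bibitem{CC} M.~Conforti and G.~Cornu\'ejols. Submodular set functions, matroids and
the greedy algorithm. \emph{Discrete Appl. Math.}, 7(3), 1984.
\bibitem{JLLS} A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford. Sparsifying sums
of norms. In \emph{Proc. FOCS}, 2023.
\bibitem{KK} Y.~Kenneth and R.~Krauthgamer. Cut sparsification and succinct
representation of submodular hypergraphs. In \emph{Proc. ICALP}, 2024.
\bibitem{KPS} S.~Khanna, A.~Putterman, and M.~Sudan. Almost-tight bounds on preserving
cuts in classes of submodular hypergraphs. In \emph{Proc. ICALP}, 2024.
\bibitem{KY} P.~Klein and N.~E. Young. On the number of iterations for Dantzig--Wolfe
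optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.},
44(4), 2015.
\bibitem{KZ} J.~Kudla and S.~\v{Z}ivn\'y. Sparsification of monotone $k$-submodular
functions of low curvature. arXiv:2302.03143, 2023.
\bibitem{LLS} Y.~Li, P.~M. Long, and A.~Srinivasan. Improved bounds on the sample
complexity of learning. \emph{J. Comput. Syst. Sci.}, 62(3), 2001.
\bibitem{RY} A.~Rafiey and Y.~Yoshida. Sparsification of decomposable submodular
functions. In \emph{Proc. AAAI}, 2022.
\bibitem{Sch} G.~Schwartzman. Mini-batch submodular maximization. arXiv:2401.12478,
2024.
\bibitem{WZ} J.~Ward and S.~\v{Z}ivn\'y. Maximizing $k$-submodular functions and
beyond. \emph{ACM Trans. Algorithms}, 12(4), 2016.
\end{thebibliography}
}

\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

We first check that line~\ref{line:sdp} can be carried out, following the duality
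argument of~\cite{BG}. We have $\dim K\ge m-(d+1)>m/2$. For any $Y\succeq0$, the
matrix $Y-2\diag(Y)$ has at most $m/2$ positive eigenvalues. Indeed, after deleting
the zero rows and columns, it is congruent to $C-2\,\mathrm{Id}$, where $C\succeq0$
has unit diagonal and hence trace at most $m$. So $K$ contains a unit vector $y$
with
\[
  0\ \le\ y^\top\big(2\diag(Y)-Y\big)y\ =\ \big\langle Y,\ 2\diag(yy^\top)-yy^\top\big\rangle.
\]
By the minimax theorem, some $U\succeq0$ of trace $1$ with range in $K$ satisfies
$U\preceq2\diag(U)$. Semidefinite programming finds such a matrix, up to the
permitted error $\mathrm{Id}/T$, in polynomial time. To draw $y$, write $U$ as a
convex combination of matrices $yy^\top$ with unit vectors $y\in K$, sample one of
them, and attach a random sign.

In each step, the vector $\xi=y/(2\sqrt m)$ satisfies $\|\xi\|_1\le1/2$ and
$\|\xi\|_2^2=1/(4m)$. Thus $\tau p_i/2\le x_i\le1$ at all times. Part~(i) follows
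from the definitions of $K$ and $I$. For the other two parts we use
\begin{equation}\label{eq:log}
  \log(1+v)\le v-v^2/3\qquad\text{for }|v|\le1/2.
\end{equation}

For part~(ii), consider $\sum_i\log(x_i/p_i)$. It starts at $0$ and never falls
below $-N\log(2/\tau)$. By~\eqref{eq:log}, each step decreases it by at least
$1/(12N)$ in conditional expectation. So the expected number of steps is at most
$12N^2\log(2/\tau)\le T/10$, and with probability at least $9/10$ the algorithm
stops with $|I|\le2(d+1)$. Every index outside $I$ with $x_i>\tau p_i$ has
$x_i\ge1/2$. There are at most $2\sum_ix_i=2\sum_ip_i$ such indices.

For part~(iii), fix $\theta\in\RR$, and put $\alpha=1/15$,
$\lambda_i=(\ee^\theta-1)u_i>-1$ and
\[
  \Psi(x)=\prod_i(1+\lambda_ix_i)^\alpha.
\]
One step multiplies $\Psi$ by $\prod_{i\in I}(1+v_i)^\alpha$, where
$v_i=\gamma_i\xi_i$ and $\gamma_i=\lambda_ix_i/(1+\lambda_ix_i)$. We have
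$|\gamma_i|\le1$ because $x_i<1/2$. Conditionally on the past, $\EE[v]=0$ and
\[
  \EE\Big[\Big(\sum_iv_i\Big)^2\Big]=\frac{\gamma^\top U\gamma}{4m}
  \ \le\ 2\,\EE\|v\|_2^2+\frac1{4T}.
\]
By~\eqref{eq:log}, the multiplier is at most $\ee^Z$, where
$Z=\alpha(\sum_iv_i-\|v\|_2^2/3)$. Since $|Z|\le1$ and $\|v\|_2^2\le1/4$,
\[
  \EE[\ee^Z]\ \le\ 1+\EE[Z]+\EE[Z^2]
  \ \le\ 1+\Big(5\alpha^2-\frac\alpha3\Big)\EE\|v\|_2^2+\frac1T\ =\ 1+\frac1T.
\]
There are at most $T$ steps, so the output satisfies $\EE[\Psi(x)]\le\ee\,\Psi(p)$.

By convexity, $\ee^{\theta u_ix_i}\le1+\lambda_ix_i$. Also
$1+\lambda_ip_i\le\ee^{\lambda_ip_i}$. Therefore
\[
  \EE\big[\ee^{\alpha\theta\langle u,x-p\rangle}\big]
  \ \le\ \ee\cdot\exp\big(\alpha\langle u,p\rangle(\ee^\theta-1-\theta)\big)
  \ \le\ \ee\cdot\exp\big(\alpha\nu(\ee^{|\theta|}-1-|\theta|)\big).
\]
Let $s=t/\nu$ and apply Markov's inequality with $\theta=\pm\log(1+s)$. This gives
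\[
  \PP\big[\,|\langle u,x-p\rangle|\ge t\,\big]
  \ \le\ 2\ee\cdot\exp\big(-\alpha\nu((1+s)\log(1+s)-s)\big).
\]
Since $(1+s)\log(1+s)-s\ge\frac s2\log(1+s)$ for $s\ge0$, part~(iii) follows. \qed

\section{Summands of Bounded Arity}\label{app:arity}

The summands in Lemma~\ref{lem:embed} depend on half of the ground set. For $k=1$
and a narrower range of parameters, the lower bound in
Theorem~\ref{thm:threshold}(iii) already holds for weighted coverage functions of
arity three.

\begin{proposition}
Let $k=1$, $60\eps\le c<1$ and $c^2/((1-c)\eps^2)\le n$. There is a decomposition
into summands of arity three and curvature $c$ all of whose $\eps$-gain sparsifiers
have size $\Omega(c^2n^2/((1-c)\eps^2))$.
\end{proposition}

\begin{proof}
Put $h=\lfloor(c/(60\eps))^2\rfloor$ and $q=\lceil1/(1-c)\rceil$, so that
$qh\le n/3$. Choose disjoint subsets $W,V,U_1,\dots,U_q$ of $E$ with
$|W|=|V|=\lfloor n/3\rfloor$ and $|U_j|=h$, and let $U=\bigcup_jU_j$. For each
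$(e,u,v)\in W\times U\times V$, include the summand
\[
  S\ \mapsto\ (1-c)\,|S\cap\{e,u,v\}|+c\,[S\cap\{e,u,v\}\ne\emptyset].
\]
Fix $e\in W$ and $j\in[q]$. For $X\subseteq U_j$ and $Y\subseteq V$, the gain of $e$
in $F$ at $(U\cup V)\setminus(X\cup Y)$ is
\[
  (1-c)qh|V|+c|X||Y|\ \le\ 2h|V|+|X||Y|.
\]
Comparing~\eqref{eq:gain} at this set with the case $X=Y=\emptyset$ yields
\[
  \big|w(\{e\}\times X\times Y)-|X||Y|\big|\ \le\ 5\eps h|V|/c\ \le\ \sqrt h\,|V|/12.
\]
By Lemma~\ref{lem:rectangle}, at least half of all $|W|\,qh\,|V|$ summands have
nonzero weight.
\end{proof}

\end{document}
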